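# Sharp Thresholds for Learning Gaussian Mixtures with Ward's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward's method builds a hierarchy of clusterings by repeatedly performing the merge that increases the $k$-means objective least. We ask how far apart the means of a spherical Gaussian mixture must be for this hierarchy to contain the target clustering. For $N$ samples in $F$ dimensions with unit variance, the known general guarantee requires squared separation of order $F+\log N$. We show that the correct order is $\sqrt{F\log N}+\log N$, and we find the exact constant in high and in low dimension. If $F/\log N\to\infty$, the threshold is $(4-2\sqrt2)\sqrt{F\log N}$. If $F=o(\log N/\log\log N)$, it is $8\log N$, which no algorithm can improve. We also show that if $F\ge\log^3N$ and all squared separations are $o(\sqrt{F/\log N})$, then Ward's method does no better than chance. A preliminary projection onto principal components restores the optimal threshold.

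## I. Introduction

A spherical Gaussian mixture model (GMM) is specified by positive weights $w_1,\dots,w_K$ summing to one, means $\boldsymbol\mu_1,\dots,\boldsymbol\mu_K\in\mathbb R^F$ and a variance $\sigma^2$. It produces independent samples $\mathbf v_i=\boldsymbol\mu_{k_i}+\sigma\mathbf g_i$ for $i\in[N]$, where the label $k_i$ equals $k$ with probability $w_k$ and $\mathbf g_i\sim\mathcal N(0,\mathbf I)$. The classes $\mathscr C_k=\{i:k_i=k\}$ form the *target clustering* $\mathscr C$. How hard it is to find depends on the *separation* $\Delta:=\min_{k\ne l}\|\boldsymbol\mu_k-\boldsymbol\mu_l\|$.

Ward's method [1] is one of the standard tools for this task. It starts from $N$ singletons and repeatedly merges the two clusters $A,B$ that minimize

$$W(A,B):=\frac{|A||B|}{|A|+|B|}\,\|\mathbf c_A-\mathbf c_B\|^2, \tag{1}$$

where $\mathbf c_A$ is the centroid of $A$. This *cost* is the resulting increase in the within-cluster sum of squares. We write $\mathscr C^{\rm W}$ for the clustering after $N-K$ merges.

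It is not obvious how Ward's method should behave in high dimension. It works with centroids, which average the noise away, so it might match spectral methods. But it never undoes a merge, and its first merges involve single noisy points. The question is hard to analyze because each merge depends on all the data and on all earlier merges.

### A. Main Contributions

1. We prove that $\Delta^2/\sigma^2\gtrsim\sqrt{F\log N}+\log N$ suffices for $\mathscr C^{\rm W}=\mathscr C$, for any number of classes of comparable size (Theorem 1).
2. In high dimension we prove a sharp threshold at $\Delta^2/\sigma^2=(4-2\sqrt2)\sqrt{F\log N}$ (Theorem 2). Once the squared separations are smaller by more than a factor of order $\log N$, the output is asymptotically uncorrelated with the labels (Theorem 3).
3. In low dimension we prove that Ward's method attains the information-theoretic limit, including its constant (Theorem 4). The same holds in high dimension after principal component analysis (PCA) on an independent sample (Corollary 1).

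### B. Notations

We write $L:=\log N$, $U:=\sqrt{FL}$, $\kappa:=2-\sqrt2$ and $x_\pm:=\max\{\pm x,0\}$. The matrices $\mathbf V$ and $\mathbf G$ have columns $\mathbf v_i$ and $\mathbf g_i$. Class sizes are $n_k$, with extremes $n_{\min}$ and $n_{\max}$. Sets $A,B$ have sizes $a,b$. Positive constants $c,C$ may change from line to line.

In asymptotic statements $N\to\infty$, the number $K\ge2$ and the weights are fixed, and $F$ and the means may depend on $N$. "With high probability" (w.h.p.) means with probability tending to one. Terms $o(\cdot)$ are uniform over the sets under consideration. In the proofs we take $\sigma=1$ and ignore ties, which have probability zero.

### C. Paper Outline

Section II reviews earlier work. Section III contains the general and high-dimensional results. Section IV treats low dimension, and Section V treats PCA. Section VI lists open questions. The longer proofs are in the Appendix.

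## II. Related Work

### A. Ward's Method

Großwendt, Röglin and Schmidt [2] analyze Ward's method as an approximation algorithm for $k$-means. They show that it finds the optimal clustering when that clustering is balanced and its centers are far apart relative to the cluster radii. Zhao, Hao and Rashtchian [3] use such a radius condition to recover GMMs. A Gaussian class has radius about $\sigma(\sqrt F+\sqrt{\log N})$, so for comparable weights their requirement is $\Delta^2/\sigma^2\gtrsim F+\log N$.

Borysov, Hannig and Marron [4] derive signal-to-noise boundaries between different behaviors of hierarchical clustering as the dimension grows. We know of no earlier sharp recovery constant for Ward's method. Ackermann et al. [5] analyze complete linkage in fixed dimension by packing arguments, and our Lemma 7 uses an argument of this kind.

### B. Learning Gaussian Mixture Models

The scale $\Delta\approx\sigma F^{1/4}$ is familiar from the distance-based methods of Dasgupta and Schulman [6] and Arora and Kannan [7]. Theorem 1 rests on the same concentration phenomenon. Vempala and Wang [8] go below this scale by spectral projection, the idea behind Section V.

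For equal weights, the optimal threshold for exact recovery was found by Ndaoud [9] for $K=2$ and by Chen and Yang [10] for larger $K$. It is

$$\Delta^2=4\sigma^2\Big(1+\sqrt{1+KF/(N\log N)}\Big)\log N. \tag{2}$$

### C. Reducibility

For disjoint sets $A,B,D$ with $|D|=d$, the Lance–Williams identity [11], [12] reads

$$(a+b+d)\,W(A\cup B,D)=(a+d)W(A,D)+(b+d)W(B,D)-d\,W(A,B).$$

Let $\mathcal P(\lambda)$ be the partition after all merges of cost less than $\lambda$. The following standard facts are immediate from the identity and the definition of the method.

**Lemma 1.**

(a) If $W(A,B)\le\min\{W(A,D),W(B,D)\}$, then $W(A\cup B,D)\ge\min\{W(A,D),W(B,D)\}$.

(b) Merge costs are nondecreasing, and any two clusters of $\mathcal P(\lambda)$ have cost at least $\lambda$.

(c) Until some merge joins part of a set $S$ to part of its complement, the merges inside $S$ are those of Ward's method run on $S$ alone.

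## III. Results for Spherical GMMs

### A. Description of the Theorems

Our first theorem is non-asymptotic and allows any $K$.

**Theorem 1.** Condition on the labels, and suppose that all classes are nonempty. There is an absolute constant $C$ such that if

$$\frac{\Delta^2}{\sigma^2}\ge C\left(\sqrt{F\log N}+\log N+\frac{n_{\max}+\sqrt{Fn_{\max}}}{n_{\min}}\right),$$

then $\mathscr C^{\rm W}=\mathscr C$ with probability at least $1-1/N$.

The last term is absorbed by the first two when $n_{\max}/n_{\min}$ is bounded. Our main result identifies the constant in high dimension.

**Theorem 2.** Suppose that $F/\log N\to\infty$, and fix $\epsilon\in(0,1)$.

(i) If $\Delta^2\ge(4-2\sqrt2+\epsilon)\,\sigma^2\sqrt{F\log N}$, then $\mathscr C^{\rm W}=\mathscr C$ w.h.p.

(ii) If $\Delta^2\le(4-2\sqrt2-\epsilon)\,\sigma^2\sqrt{F\log N}$, then $\mathscr C^{\rm W}\ne\mathscr C$ w.h.p.

**Remark 1.** The constant has a simple interpretation. A typical point is paired with the best of about $N$ classmates, and their noise vectors have inner product about $\sqrt2\,U$. The best of about $N^2$ pairs from different classes has inner product about $2U$. The extra cost $\Delta^2/2$ of such a pair must cover the difference. Most of the proof shows that no later stage and no atypical cluster is worse.

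The failure in Theorem 2(ii) could involve only a few points. At a slightly smaller separation it is total.

**Theorem 3.** Suppose that $F\ge\log^3N$ and $\max_{k,l}\|\boldsymbol\mu_k-\boldsymbol\mu_l\|^2=o\big(\sigma^2\sqrt{F/\log N}\big)$. Then

$$\frac1N\max_{j,k}\Big|\,|\mathscr C^{\rm W}_j\cap\mathscr C_k|-w_k|\mathscr C^{\rm W}_j|\,\Big|\to0\quad\text{in probability}.$$

In particular, w.h.p. every matching of clusters to classes misclassifies a fraction at least $1-\max_kw_k-o(1)$ of the points.

**Remark 2.** Take $K=2$, equal weights and $F=N$. By (2), exact recovery is possible once $\Delta^2/\sigma^2\ge(8+\epsilon)\log N$. Ward's method still misclassifies half of the points when $\Delta^2/\sigma^2=N^{0.49}$.

### B. Useful Definitions and Lemmas

We use four classical inequalities. In them, $\boldsymbol\xi$, $\mathbf g$ and the $\xi_j$ are independent and standard Gaussian, and $x\ge0$.

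- **Gordon [13].** For a set $T$ of unit vectors in $\mathbb R^N$, with probability at least $1-2e^{-x^2/2}$,
$$\sup_{\mathbf h\in T}\big|\|\mathbf{Gh}\|-\sqrt F\big|\le\mathbb E\sup_{\mathbf h\in T}\langle\boldsymbol\xi,\mathbf h\rangle+1+x.$$
- **Slepian [14].** If unit vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_m$ have pairwise inner products at most $\rho\in[0,1)$, then $\max_j\langle\boldsymbol\theta_j,\mathbf g\rangle$ stochastically dominates $\sqrt{1-\rho}\max_{1\le j\le m}\xi_j+\sqrt\rho\,\xi_0$.
- **Spherical caps [15].** A uniform unit vector in $\mathbb R^F$ has inner product at least $x$ with a given unit vector with probability at most $e^{-Fx^2/2}$.
- **Chi-square tails [16].** Each of the events $\chi^2_m\le m-2\sqrt{mx}$ and $\chi^2_m\ge m+2\sqrt{mx}+2x$ has probability at most $e^{-x}$.

For disjoint $A,B$, put $q:=ab/(a+b)$ and define the *contrast* $\mathbf h_{AB}:=\sqrt q\,(\mathbf 1_A/a-\mathbf 1_B/b)$. Then

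$$W(A,B)=\|\mathbf{Vh}_{AB}\|^2,\quad\|\mathbf h_{AB}\|=1,\quad\|\mathbf h_{AB}\|_1^2=4q,\quad\tfrac12\min\{a,b\}\le q\le\min\{a,b\}.$$

**Lemma 2.** For each $p\ge1$ there is a $C$ such that the following hold with probability at least $1-N^{-p}$.

(a) For all $a\in[N]$ and all unit $\mathbf h$ with $\|\mathbf h\|_1^2\le4a$, we have $\big|\|\mathbf{Gh}\|^2-F\big|\le C(\sqrt a\,U+aL)$. Every entry of $\mathbf G^T\mathbf G-F\mathbf I$ is at most $C(U+L)$ in absolute value.

(b) For all $i,k,l$, we have $|\langle\boldsymbol\mu_k-\boldsymbol\mu_l,\mathbf g_i\rangle|\le C\|\boldsymbol\mu_k-\boldsymbol\mu_l\|\sqrt L$.

(c) Any two disjoint subsets of one class have cost at most $(\sqrt F+\sqrt{n_{\max}}+C\sqrt L)^2$.

*Proof.* For (a), use $\langle\boldsymbol\xi,\mathbf h\rangle\le2\sqrt a\|\boldsymbol\xi\|_\infty$ in Gordon's inequality and take a union bound over $a$. The entrywise bound follows by polarization. Part (b) is a Gaussian union bound. For (c), apply Gordon's inequality to the unit vectors supported on each class. ∎

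We call $A\subseteq\mathscr C_k$ and $B\subseteq\mathscr C_l$ a *cross pair* if $k\ne l$. With $d_{kl}:=\|\boldsymbol\mu_k-\boldsymbol\mu_l\|$, expanding (1) and using (b) gives

$$\big|W(A,B)-\|\mathbf{Gh}_{AB}\|^2-q\,d_{kl}^2\big|\le Cq\,d_{kl}\sqrt L. \tag{3}$$

The next three lemmas describe Ward's method on a single high-dimensional cloud. Assume that $F/L\to\infty$, so that $L=o(U)$. Run the method on $n\in[cN,N]$ points $\mathbf x_i=\mathbf m_i+\mathbf g_i$, where the $\mathbf m_i$ are deterministic and $\max_i\|\mathbf m_i\|^2=o(U)$. Nonzero $\mathbf m_i$ are needed only for Theorem 3.

We say that the cost $F+tU$ corresponds to *time* $t$, and we write $\mathcal Q(t):=\mathcal P(F+tU)$. Define

$$\mathbf s_A:=\frac1{\sqrt a}\sum_{i\in A}\mathbf x_i,\qquad y_A:=\frac{\|\mathbf s_A\|^2-F}{U},\qquad z_{AB}:=\frac{\langle\mathbf s_A,\mathbf s_B\rangle}{U}.$$

The time $t_{AB}:=(W(A,B)-F)/U$ of a pair satisfies

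$$t_{AB}=\frac{b\,y_A+a\,y_B-2\sqrt{ab}\,z_{AB}}{a+b},\qquad y_{A\cup B}=y_A+y_B-t_{AB}. \tag{4}$$

The *slack* of $A$ at time $t$ is $u_A:=y_A-t$. A cluster with small slack is an attractive partner for other clusters.

W.h.p. the Gram matrices of $(\mathbf x_i)$ and $(\mathbf g_i)$ differ entrywise by $o(U)$. The $\mathbf m_i$ then change $y_A$ by $o(a)$ and $z_{AB}$ by $o(\sqrt{ab})$. By Lemma 2(a), w.h.p.

$$|y_A|\le C\sqrt a+o(a)\quad\text{for all }A. \tag{5}$$

The first lemma says that a cluster with many possible partners survives only if there is enough slack.

**Lemma 3.** Fix $a_0$ and $\delta\in(0,1)$. W.h.p. the following holds for all $t$ and $y$, all $b\le a_0$, and all $A\in\mathcal Q(t)$ with $a\le a_0$. If $m\ge N^\delta$ other clusters $B\in\mathcal Q(t)$ have size $b$ and $y_B\le y$, then

$$b\,u_A+a(y-t)\ge2\sqrt{ab}\,\Big(\sqrt{2(\log m)/L}-\delta\Big).$$

The second says that almost all clusters double in size at the same times. Let $I_0:=(-\infty,-\sqrt2)$ and $I_\ell:=\big((\ell-2)\sqrt2,(\ell-1)\sqrt2\big)$ for $\ell\ge1$.

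**Lemma 4.** Fix $\ell\ge0$ and $t\in I_\ell$. W.h.p. all but $o(N)$ points lie in clusters $A\in\mathcal Q(t)$ with $a=2^\ell$ and $y_A=\ell\sqrt2+o(1)$.

The third also covers the atypical clusters. Put $\phi(1):=\sqrt2-1$, $\phi(2):=0$ and $\phi(a):=-\kappa a$ for $a\ge3$.

**Lemma 5.** Suppose that all $\mathbf m_i=0$. Fix $a_0$, $\ell$ and $t\in I_\ell$. W.h.p. every $A\in\mathcal Q(t)$ with $a\le a_0$ has $u_A\ge\phi(a)-o(1)$.

These bounds enter the main proof through an elementary inequality. Let $p(u):=\min\{u_+,\sqrt2\}$.

**Lemma 6.** If $a,b$ are positive integers, $u\ge\phi(a)$ and $u'\ge\phi(b)$, then

$$bu+au'+2\kappa ab\ge2\sqrt{ab\,\big(p(u)^2+p(u')^2\big)}.$$

Lemmas 3–6 are proved in Appendices A–D.

### C. Proof of Theorem 1

Work on the event of Lemma 2, and suppose that $\mathscr C^{\rm W}\ne\mathscr C$. Then one of the first $N-K$ merges joins different classes. Let $(A,B)$ be the first such merge, with $a\le b$. Just before it, every cluster lies within one class, and some class consists of at least two clusters.

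If the constant in the theorem is large enough, (3) and Lemma 2(a) give

$$W(A,B)\ge F+a\Delta^2/4-Ca(U+L)\ge F+a\Delta^2/8.$$

If $A$ is not a whole class, then merging it with any other cluster of its class costs at most $F+Ca(U+L)$, which is smaller.

If $A$ is a whole class, then $a\ge n_{\min}$. By Lemma 2(c), some available merge within a class costs at most $F+C(\sqrt{Fn_{\max}}+n_{\max}+U+L)$, which is again smaller. Both cases contradict the choice of $(A,B)$ as a cheapest pair. ∎

### D. Proof of Theorem 2

Condition on labels with $n_k\ge w_kN/2$ for all $k$. Let $\mathcal Q_k(t)$ be the partitions obtained by running Ward's method on the noise vectors of class $k$ alone. We compute $\mathbf s_A$, $y_A$, $z_{AB}$ and $t_{AB}$ from the noise vectors. Up to the first merge of a cross pair, the actual partition at time $t$ is $\bigcup_k\mathcal Q_k(t)$, by Lemma 1(c).

**Part (i).** We have $\Delta^2\ge(2\kappa+\epsilon)U$ and $L=o(U)$. By (3), the actual time of a cross pair satisfies

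$$T_{AB}:=\frac{W(A,B)-F}{U}\ge t_{AB}+q\,\big(2\kappa+\epsilon-o(1)\big). \tag{6}$$

*Step 1: Reduction to finitely many times.* Suppose that recovery fails. Let $(A,B)$ be the first cross merge, with $a\le b$. By (6) and Lemma 2(a),

$$T_{AB}\ge\kappa a-C\sqrt a-o(a).$$

All merges within a class have time $o(N)$, and one of them is available, so $A$ is not a whole class. Comparing with a partner of $A$ in its own class gives $T_{AB}\le C\sqrt a+o(a)$. Hence $a\le a_0$ and $|T_{AB}|\le t_0$ for some constants $a_0,t_0$.

Fix a finite grid in $\bigcup_\ell I_\ell$ that extends beyond $[-t_0,t_0]$ and has mesh at most $\epsilon/4$. Let $t$ be the last grid point before $T_{AB}$. By Lemma 1(a), the least cost between a current cluster inside $A$ and one inside $B$ never decreases. So at time $t$ there is a cross pair whose first member has size at most $a_0$ and whose time is at most $t+\epsilon/4$.

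It therefore suffices to prove the following for each fixed grid point $t$. W.h.p. all $A\in\mathcal Q_k(t)$ and $B\in\mathcal Q_l(t)$ with $k\ne l$ and $a\le a_0$ satisfy

$$(a+b)(T_{AB}-t)\ge\epsilon ab-o(1). \tag{7}$$

Indeed, (7) gives $T_{AB}\ge t+\epsilon/2-o(1)$. By (4) and (6), the left side of (7) is at least

$$b\,u_A+a\,u_B-2\sqrt{ab}\,z_{AB}+ab\,\big(2\kappa+\epsilon-o(1)\big). \tag{8}$$

Condition on the Gram matrix of the noise within each class. These matrices determine the partitions $\mathcal Q_k(t)$ and all the $y_A$. For a cross pair, rotational invariance shows that the direction of $\mathbf s_B$ is still uniform and independent of $\mathbf s_A$.

*Step 2: Large $b$.* By the cap bound, w.h.p. the cosine of the angle between $\mathbf s_A$ and $\mathbf s_B$ is at most $\sqrt{6L/F}$ for all of the at most $N^2$ cross pairs. With (5), this gives $z_{AB}\le3+o(\sqrt b)$.

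Also $u_B\ge-C\sqrt b-o(b)$ by (5), and $u_A\ge-\kappa a-o(1)$ by Lemma 5. So (8) is at least $ab\,(\kappa+\epsilon-C/\sqrt b-o(1))$. This proves (7) for all $b$ larger than a constant $b_0\ge a_0$.

*Step 3: Bounded $b$.* Let $r_A$ be the rank of $A$, in increasing order of $y$, among the clusters of size $a$ in $\mathcal Q_k(t)$. By the cap bound, the cosine for the pair $(A,B)$ exceeds $\sqrt{2\log(r_Ar_BL^3)/F}$ with probability at most $1/(r_Ar_BL^3)$. Over pairs with sizes at most $b_0$, these probabilities sum to $O(1/L)$. Hence w.h.p.

$$z_{AB}\le\sqrt{2(\log r_A)/L+2(\log r_B)/L}+o(1).$$

Apply Lemma 3 with $b=a$, $y=y_A$ and $m=r_A-1$, and let $\delta\to0$ slowly. Either $\log r_A=o(L)$, or $u_A\ge\sqrt{2(\log r_A)/L}-o(1)$. Since also $r_A\le N$, in both cases

$$\sqrt{2(\log r_A)/L}\le p(u_A)+o(1).$$

The same holds for $B$. The slacks are bounded, so Lemmas 5 and 6 and continuity show that (8) is at least $\epsilon ab-o(1)$. This proves (7) and part (i).

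**Part (ii).** Let classes $k$ and $l$ attain the separation $\Delta$. Put $\delta:=\epsilon/5$ and $t:=-\sqrt2-\delta$. Call a point *free* if it is a singleton at time $t$ in the run on its own class and has $y=o(1)$, with the tolerance of Lemma 4. By that lemma and exchangeability, each point is free with probability $1-o(1)$.

Condition on class $k$. Let $\Omega$ be the set of unit vectors $\boldsymbol\theta$ such that $\langle\boldsymbol\theta,\mathbf g_i\rangle\ge(2-\delta)\sqrt L$ for some free $i\in\mathscr C_k$, and let $\pi$ be its uniform measure. W.h.p. there are at least $cN$ such $i$, and their directions have pairwise inner products $o(1)$. Slepian's inequality then gives, for a fresh Gaussian vector $\mathbf g$,

$$\mathbb P\Big(\max_{i\text{ free}}\langle\mathbf g,\mathbf g_i/\|\mathbf g_i\|\rangle\ge(2-\delta/2)\sqrt L\Big)\ge N^{1-(2-\delta/2)^2/2-o(1)}\ge N^{-1+\delta/2}.$$

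On this event the direction of $\mathbf g$ lies in $\Omega$, unless $\|\mathbf g\|>(1+\delta/8)\sqrt F$. The exception has probability $e^{-cF}=o(1/N)$. Therefore $N\pi\to\infty$.

It follows that w.h.p. at least $n_l\pi/2$ noise vectors of class $l$ have their direction in $\Omega$. Whether $j\in\mathscr C_l$ is free depends only on the Gram matrix of that class, which is independent of the direction of $\mathbf g_j$. So the expected number of these points that are not free is $o(n_l\pi)$. By Markov's inequality, w.h.p. one of them is free.

We have found free points $i\in\mathscr C_k$ and $j\in\mathscr C_l$ with $z_{\{i\}\{j\}}\ge2-\delta-o(1)$. By (3) and (4), their actual time is at most

$$-2+\delta+\kappa-\epsilon/2+o(1)<t.$$

If recovery succeeded, the actual partition at time $t$ would be $\bigcup_k\mathcal Q_k(t)$, since the separate runs are not finished by then. It would contain both singletons, contradicting Lemma 1(b). ∎

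## IV. Extension to Low-Dimensional Mixtures

### A. Definitions and Useful Lemmas

In low dimension, pairwise distances do not concentrate. We use instead a deterministic fact: Ward's method keeps all but a few points close to their centroids.

**Lemma 7.** Run Ward's method on $n$ points in a ball of radius $\rho$ in $\mathbb R^F$. Let $0<r\le\rho$ and $\lambda>0$. Then at most $32\lambda\rho\,r^{-3}(4\rho/r)^F$ points are farther than $r(1+\log n)$ from their centroid in $\mathcal P(\lambda)$.

*Proof.* Call a merge *short* if the two centroids are within distance $r$, and *long* otherwise. A short merge that enlarges the cluster of a point from size $s$ to $s+s'$ moves its centroid by at most $rs'/(s+s')\le r\log\frac{s+s'}{s}$. So short merges move it by at most $r\log n$ in total.

Consider the long merges whose smaller part has size in $[2^j,2^{j+1})$. Their costs exceed $\lambda_j:=2^{j-1}r^2$. Their smaller parts are pairwise disjoint, because each such merge creates a cluster of size at least $2^{j+1}$. Each smaller part is a union of clusters of $\mathcal P(\lambda_j)$ of size less than $2^{j+1}$. By Lemma 1(b), the centroids of these clusters are at least $r/\sqrt2$ apart. Comparing volumes, there are at most $(4\rho/r)^F$ such merges.

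Each of them moves the centroids by at most $4\rho\cdot2^{j+1}$, summed over all points. Only indices with $\lambda_j<\lambda$ occur, so the total movement due to long merges is at most $32\rho\lambda r^{-2}(4\rho/r)^F$. Dividing by $r$ bounds the number of points for which this movement exceeds $r$. ∎

### B. Description of the Theorem

**Theorem 4.** Fix $\epsilon\in(0,1)$.

(i) If $F=o(\log N/\log\log N)$ and $\Delta^2\ge(8+\epsilon)\sigma^2\log N$, then $\mathscr C^{\rm W}=\mathscr C$ w.h.p.

(ii) For any $F$, if $\Delta^2\le(8-\epsilon)\sigma^2\log N$, then every algorithm fails to output $\mathscr C$ w.h.p.

The proof is in Appendix E. Part (ii) is the known information-theoretic limit (cf. [9], [10]), and we include its short proof for completeness.

**Remark 3.** Each class has radius about $\sigma\sqrt{2\log N}$. Thus Ward's method succeeds as soon as the gap between classes is any fixed fraction of their radius.

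## V. Other Extensions

A spectral projection removes the loss found in Theorems 2 and 3.

**Corollary 1.** Suppose that $K-1\le F=o(N\log N)$ and $\Delta^2\ge(8+\epsilon)\sigma^2\log N$. Project the samples onto the top $K-1$ principal components of a second, independent sample of size $N$. Then Ward's method on the projected samples returns $\mathscr C$ w.h.p.

*Proof.* Write the centered second sample as $\mathbf M+\mathbf E$, where $\mathbf M$ holds the centered means and $\mathbf E$ the centered noise. Then $\mathbf M$ has rank at most $K-1$, and $\|\mathbf E\|_2^2=O(N+F)$ w.h.p.

Let $\mathbf P$ be the projection. By Weyl's inequality, $\|(\mathbf I-\mathbf P)(\mathbf M+\mathbf E)\|_2\le\|\mathbf E\|_2$, so $\|(\mathbf I-\mathbf P)\mathbf M\|_2\le2\|\mathbf E\|_2$. Averaging over two classes shows that $\boldsymbol\mu_k-\boldsymbol\mu_l=\mathbf{Mx}$ for some $\mathbf x$ with $\|\mathbf x\|^2=O(1/N)$ w.h.p. Hence the projection reduces squared separations by $O(1+F/N)=o(L)$.

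Given $\mathbf P$, the projected first sample is drawn from a spherical GMM in dimension $K-1$, and Theorem 4(i) applies. ∎

## VI. Conclusion and Future Work

For fixed $K$ and weights, the squared separation that Ward's method needs for exact recovery has order $\sigma^2(\sqrt{F\log N}+\log N)$ in every dimension. We have found the exact constant in high and in low dimension. The following questions remain open.

1. What is the constant when $F$ lies between the orders $\log N/\log\log N$ and $\log N$?
2. In high dimension, when does the misclassified fraction tend to zero? For $K=2$, our results place this threshold between the orders $\sqrt{F/\log N}$ and $\sqrt{F\log N}$.
3. The proof of Theorem 2 uses rotational invariance. Does the same kind of threshold hold for other noise distributions?

## Appendix

### A. Proof of Lemma 3

Fix a set $A$ with $a\le a_0$, and run Ward's method on the other points. Fix a stage of that run, a size $b\le a_0$ and an integer $m\ge N^\delta$. Select the $m$ clusters of size $b$ with the smallest values of $y$, if there are that many. This selection is independent of the noise in $A$.

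We may compute the vectors $\mathbf s$ from the noise alone, since this changes $z$ by $o(1)$. Then $\mathbf s_A$ is a standard Gaussian vector. On the event of Lemma 2(a), the selected $\mathbf s_B$ have norms $(1+o(1))\sqrt F$, and their directions have pairwise inner products at most $\rho:=C\sqrt{L/F}\to0$. These two properties do not involve the points of $A$, so we may condition on them.

Let $x:=\sqrt{2\log m}-\delta\sqrt L/4$, which is positive. Since $x^2\le2\log m-\delta^2L/16$,

$$\mathbb P\Big(\max_{1\le j\le m}\xi_j\le x\Big)\le\exp\big(-N^{\delta^2/32-o(1)}\big),\qquad\mathbb P\big(\sqrt\rho\,\xi_0\le-\delta\sqrt L/8\big)\le N^{-\delta^2/(128\rho)}.$$

Both bounds decay faster than any power of $N$. By Slepian's inequality, except with such a probability, some selected $B$ has $z_{AB}\ge\sqrt{2(\log m)/L}-\delta$. There are polynomially many choices of $A$, the stage, $b$ and $m$. So w.h.p. this holds for all of them.

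If $A\in\mathcal Q(t)$, then $\mathcal Q(t)\setminus\{A\}$ is a stage of the run without $A$, by Lemma 1(c). The cluster $B$ found above has $y_B\le y$ and $t_{AB}\ge t$. Substituting in (4) proves the lemma. ∎

### B. Proof of Lemma 4

Given a tolerance $\delta_N\to0$, call a singleton *$0$-regular* if $|y|\le\delta_N$. Call a set *$(\ell+1)$-regular* if it is a disjoint union of two $\ell$-regular sets and $|y-(\ell+1)\sqrt2|\le\delta_N$. We prove the stronger claim that for some $\delta_N\to0$, w.h.p. all but $o(N)$ points lie in $\ell$-regular clusters of $\mathcal Q(t)$.

*Step 1: Counting.* In this step we may take $\mathbf m_i=0$, at the price of enlarging $\delta_N$ and changing $z$ by $o(1)$. Regularity of a set depends only on its Gram matrix. For disjoint $A,B$ and bounded $x\ge0$, rotational invariance and the cap bound give

$$\mathbb P(z_{AB}\ge x\mid A,B\text{ regular})\le N^{-x^2/2+o(1)}.$$

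For equal sizes, (4) gives $y_{A\cup B}=(y_A+y_B)/2+z_{AB}$. So a regular union requires $z_{AB}\ge\sqrt2-2\delta_N$. By induction, the expected number of regular sets of each fixed level is at most $N^{1+o(1)}$. Markov's inequality now gives the following.

**(R)** For fixed $\eta>0$, w.h.p. at most $N/L$ disjoint pairs of regular sets of bounded level have $z_{AB}\ge\sqrt2+\eta$.

*Step 2: The induction.* The claim holds for $\ell=0$ at time $-\infty$ by Chebyshev's inequality, since $\|\mathbf g_i\|^2/U$ has variance $2/L$.

Suppose that it holds at level $\ell$ at a time $t_1<t^*:=(\ell-1)\sqrt2$. Call the $\ell$-regular clusters of $\mathcal Q(t_1)$ *blocks*. Fix $t\in(t_1,\ell\sqrt2)$ with $t\ne t^*$. We prove the claim at time $t$, at level $\ell$ if $t<t^*$ and at level $\ell+1$ if $t>t^*$. By induction this covers every interval $I_\ell$.

*Step 3: Large clusters contain few points.* By the second identity in (4), each $D\in\mathcal Q(t)$ satisfies

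$$y_D-t\ge\sum_{A\in\mathcal Q(t_1),\,A\subseteq D}(y_A-t).$$

Sum this over the clusters with $|D|>M$. By (5), the left side is at most $CN/\sqrt M+o(N)$. On the right, each block contributes $\ell\sqrt2-t-o(1)\ge c$. The other clusters contribute at least $-o(N)$ in total, again by (5).

So at most $CN/\sqrt M+o(N)$ points lie in clusters larger than $M$. Since $M$ is arbitrary, any $o(N)$ clusters of $\mathcal Q(t)$ contain only $o(N)$ points. We may therefore discard $o(N)$ clusters.

*Step 4: Blocks merge near time $t^*$.* Fix $\eta>0$. Two blocks have $t_{AB}=\ell\sqrt2-z_{AB}+o(1)$. By (R), at most $N/L$ merges of two blocks are *early*, meaning that they occur before $t^*-\eta$.

Also, at most $N/L$ blocks are *late*, meaning that they belong to $\mathcal Q(t^*+\eta)$. Otherwise Lemma 3, with $\delta$ smaller than $\eta/2$, would give these blocks slack at least $\sqrt2-\eta/2-o(1)$. Their slack is $\sqrt2-\eta+o(1)$.

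Both statements hold w.h.p. for every fixed $\eta$, and hence for some $\eta=\eta_N\to0$.

Discard the clusters of $\mathcal Q(t)$ that contain an early merge or a cluster of $\mathcal Q(t_1)$ that is not a block. If $t<t^*$, the remaining clusters are blocks, and we are done.

Suppose that $t>t^*$. Call the union of two blocks merged within $\eta_N$ of $t^*$ a *double*. By (4), doubles are $(\ell+1)$-regular with tolerance $2\delta_N+\eta_N$. Also by (4):

- merging a block with a double before $t^*+\eta_N$ requires $z\ge2-o(1)$;
- merging two doubles before $t$ requires $z\ge(\ell+1)\sqrt2-t-o(1)$.

Both bounds exceed $\sqrt2$ by a constant, so by (R) there are $o(N)$ such merges. Discard the clusters that contain one of them or a late block.

In a remaining cluster, consider the first merge after $t_1$ that does not create a double. Its parts are blocks or doubles, and every such possibility has been discarded. So there is no such merge. The cluster is not a single block, since that block would be late. Hence it is a double. ∎

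### C. Proof of Lemma 5

Put $\tau:=t_-$. For a fixed set $A$, the within-set sum of squares is $\chi^2_{(a-1)F}$ and is independent of $\mathbf s_A$. If $A\in\mathcal Q(t)$, this sum consists of $a-1$ merge costs, so it is at most $(a-1)(F+tU)$. The latter event has probability at most $N^{-(a-1)\tau^2/4}$. Also $\mathbb P(y_A\le-y)\le N^{-y^2/4}$ for $y\ge0$. A union bound over at most $N^a$ sets shows that w.h.p.

$$(y_A)_-^2+(a-1)\tau^2\le4a+o(1). \tag{9}$$

Similarly, w.h.p. every singleton has $y\le2+o(1)$. Next, apply Lemma 3 to the clusters supplied by Lemma 4. With $x:=a/2^\ell$, we obtain

$$u_A\ge2\sqrt{2x}-x(\ell\sqrt2-t)-o(1). \tag{10}$$

All the variables are bounded, so by compactness it suffices to deduce $u_A\ge\phi(a)$ with the $o(1)$ terms removed.

*The case $\ell=0$.* Here $\tau>\sqrt2$. By (9) and the Cauchy–Schwarz inequality, $(y_A)_-+(a-1)\tau\le2a$. Hence $u_A\ge a(\tau-2)\ge-\kappa a$. Moreover, (10) reads $u_A\ge2\sqrt{2a}-a\tau$. Averaging this with $u_A\ge a(\tau-2)$ gives $u_A\ge\sqrt{2a}-a$, which equals $\phi(a)$ for $a=1,2$.

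For $\ell\ge1$ we have $\ell\sqrt2-t<2\sqrt2$, so (10) implies

$$u_A\ge2\sqrt2\,(\sqrt x-x). \tag{11}$$

*The case $\ell\ge1$ and $a\le2$.* Now $x\le1$, so $u_A\ge0$. For a singleton this forces $t\le2$, and thus $x\in\{\frac12,\frac14,\frac18\}$. Then (11) gives $u_A\ge2-\sqrt2>\phi(1)$.

It remains to prove $u_A/a\ge-\kappa=-0.5857\ldots$ when $\ell\ge1$.

*The case $\ell\ge3$.* By (11), $u_A/a\ge-\sqrt2/4$.

*The case $\ell=2$.* If $a\le25$, then (11) gives $u_A/a\ge\sqrt{2/a}-\sqrt2/2>-0.43$. If $a>25$, then (9) gives $u_A/a\ge-2/\sqrt a-\sqrt2/a>-0.46$.

*The case $\ell=1$.* Here $t=-\tau$ and $0<\tau<\sqrt2$. By (10),

$$u_A/a\ge2/\sqrt a-(\sqrt2+\tau)/2.$$

This exceeds $-0.58$ if $a\le5$, or if $a\le11$ and $\tau\le0.95$. By (9), $u_A\ge\tau-\sqrt{4a-(a-1)\tau^2}$. This is at least $-\kappa a$ whenever

$$\tau^2+2\kappa\tau+\kappa^2a\ge4,$$

which holds if $a\ge12$, or if $a\ge6$ and $\tau\ge0.95$. All cases are covered. ∎

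### D. Proof of Lemma 6

Write $p=p(u)$ and $p'=p(u')$. If $u$ and $u'$ are both negative, the right side vanishes and the left side is nonnegative.

If $u<0\le u'$, then $a\ge3$, so $\kappa a>\sqrt2\ge p'$. The left side is at least

$$\kappa ab+ap'\ge2\sqrt{ab}\,\sqrt{\kappa ap'}\ge2\sqrt{ab}\,p'.$$

The case $u'<0\le u$ is symmetric.

If $u,u'\ge0$, it suffices to show that

$$H(p,p'):=2\sqrt{ab(p^2+p'^2)}-bp-ap'\le2\kappa ab.$$

Since $H$ is convex, we only need to check the corners of a rectangle containing $(p,p')$. By symmetry assume $a\le b$. For all $a,b$ we have $H(\sqrt2,\sqrt2)\le(4-2\sqrt2)\sqrt{ab}\le2\kappa ab$.

- If $ab\ge3$, use $[0,\sqrt2]^2$. At the other corners, $H/(ab)\le\sqrt2(2\sqrt{ab}-1)/(ab)\le\sqrt2(2\sqrt3-1)/3<1.17<2\kappa$.
- If $(a,b)=(1,2)$, use $[\sqrt2-1,\sqrt2]\times[0,\sqrt2]$. At the other corners, $H<1.93<4\kappa$.
- If $(a,b)=(1,1)$, use $[\sqrt2-1,\sqrt2]^2$. At the other corners, $H<1.12<2\kappa$. ∎

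### E. Proof of Theorem 3

Translate so that $\boldsymbol\mu_1=0$, and let $d:=\max_k\|\boldsymbol\mu_k\|$. Since $F\ge L^3$, we have $\eta:=d^2+d\sqrt L=o(\sqrt{F/L})$. Choose $\beta=\beta_N>0$ such that $\eta=o(\beta F)$ and $\beta F=o(\sqrt{F/L})$.

Fix $a=2^\ell$ with $\ell\ge1$. Constants below may depend on $a$. Fix a set $A$ of size $a$ and a sequence of $a-1$ merges that assembles it. Let $E$ be the event that the run on all $N$ points performs these merges in this order. We claim that for any two labelings $\omega,\omega'$ of $A$,

$$\mathbb P(E\mid\omega')\ge(1-o(1))\big(\mathbb P(E\mid\omega)-N^{-a}\big). \tag{12}$$

*A change of variables.* Let $\mathbf h_1,\dots,\mathbf h_{a-1}$ be the contrasts of the merges, in order, and let $\mathbf h_a:=\mathbf 1_A/\sqrt a$. These vectors are orthonormal. Put $\alpha_j:=-(a-j)\beta$ for $j<a$, and $\alpha_a:=2a^2\beta$.

Take an outcome with labeling $\omega$ that lies in $E$ and in the event of Lemma 2(a),(b) with $p=a$. Replace $\omega$ by $\omega'$, and replace $\mathbf G$ by

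$$\mathbf G\Big(\mathbf I+\sum_{j=1}^a\alpha_j\mathbf h_j\mathbf h_j^T\Big).$$

Points outside $A$ are unchanged.

Consider a pair of disjoint sets, one of which is contained in $A$. Its contrast $\mathbf h$ has $\|\mathbf h\|_1^2\le4a$. The terms of its cost that involve the means are $O(\eta)$, both before and after the change. The entries of $\mathbf G^T\mathbf G-F\mathbf I$ are $O(U)=o(F)$. So the cost of the pair changes by

$$2F\sum_{j=1}^a\alpha_j\langle\mathbf h,\mathbf h_j\rangle^2+o(\beta F).$$

For large $N$ this has three consequences.

1. Each of the $a-1$ given merges becomes cheaper.
2. The run on $A$ alone performs the same merges. Indeed, a pair inside $A$ that competes with the $j$th merge has its contrast in $\operatorname{span}(\mathbf h_j,\dots,\mathbf h_{a-1})$, with $\langle\mathbf h,\mathbf h_j\rangle^2\le1-c$. Its change in cost therefore exceeds that of the $j$th merge.
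3. The cost between any $A'\subseteq A$ and any $D$ disjoint from $A$ increases. Indeed, the restriction of $\mathbf h$ to $A$ has squared norm $\gamma\ge1/(a+1)$, and $\langle\mathbf h,\mathbf h_a\rangle^2\ge\gamma/a$. So the sum above is at least $a\beta\gamma$.

The new outcome also lies in $E$. Otherwise, let $(A',D)$ be the first merge between part of $A$ and the outside, and let $\lambda$ be its cost. It occurs before $A$ is assembled. By 1 and 2, the old partition $\mathcal P(\lambda)$ contains $D$, and $A'$ is a union of its clusters. By Lemma 1(b) and 3, each of these clusters has new cost greater than $\lambda$ with $D$. They are joined into $A'$ by merges of new cost less than $\lambda$. Lemma 1(a) then gives $W(A',D)>\lambda$, a contradiction.

The map on $\mathbf G$ is linear and invertible. On the outcomes considered, the logarithm of its Jacobian times the ratio of Gaussian densities is

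$$\sum_{j=1}^a\Big[F\log(1+\alpha_j)-\tfrac12\big((1+\alpha_j)^2-1\big)\|\mathbf{Gh}_j\|^2\Big]=O(\beta U+\beta^2F)=o(1).$$

This proves (12).

*Conclusion.* Averaging (12) over $\omega'$ gives $\mathbb P(E\mid\omega)\le(1+o(1))\mathbb P(E)+N^{-a}$.

Call a labeling *skewed* if the frequency of some label $k$ differs from $w_k$ by more than $a^{-1/4}$. By Chebyshev's inequality, this has probability at most $a^{-1/2}$. Sum the preceding bound over all $A$, all merge sequences and all skewed $\omega$, weighting each $\omega$ by its probability. Clusters of size $a$ in one hierarchy are disjoint, so the probabilities $\mathbb P(E)$ sum to at most $N/a$. Hence the expected fraction of points in skewed clusters of size $a$ is at most $a^{-1/2}+o(1)$.

Apply Lemma 4 to the whole sample, conditionally on the labels. At a fixed time in $I_\ell$, w.h.p. all but $o(N)$ points lie in clusters of size $a$, and $\mathscr C^{\rm W}$ is a coarsening of that partition. So the quantity in the theorem has expectation at most $a^{-1/4}+a^{-1/2}+o(1)$. Since $\ell$ is arbitrary, the theorem follows. ∎

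### F. Proof of Theorem 4

**Part (i).** Let $R:=\sqrt{2L}$, and fix $\eta\in(0,1)$ with $\Delta\ge(2+2\eta)R$. Condition on labels with $n_k\ge w_kN/2$ for all $k$. Write $\bar{\mathbf g}_A$ for the average noise in $A$. The following hold w.h.p. in every class.

- **(P1)** Every subset $A$ has $\|\bar{\mathbf g}_A\|\le\sqrt{2\log(N/a)}+o(R)$.
- **(P2)** $\sum_{i\in\mathscr C_k}\|\mathbf g_i\|^2\le2n_kF$.
- **(P3)** If $Ne^{-\|\boldsymbol\theta\|^2/2}\ge N^{\eta^2/25}$, then at least $cNe^{-\|\boldsymbol\theta\|^2/2}$ noise vectors lie within distance $\sqrt{2F}+1$ of $\boldsymbol\theta$.

For (P1), apply the chi-square bound with $x=a(\log(eN/a)+\log L)$ and sum over all sets. Property (P2) is also a chi-square bound.

For (P3), round the coordinates of $\boldsymbol\theta$ toward zero to multiples of $1/\sqrt F$. This moves $\boldsymbol\theta$ by at most $1$, does not increase its norm, and leaves $N^{o(1)}$ possible centers $\boldsymbol\theta'$. By symmetry and Jensen's inequality, the ball of radius $\sqrt{2F}$ about $\boldsymbol\theta'$ has Gaussian measure at least $e^{-\|\boldsymbol\theta'\|^2/2}\,\mathbb P(\chi^2_F\le2F)\ge\frac12e^{-\|\boldsymbol\theta'\|^2/2}$. Chernoff's bound and a union bound give (P3).

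Suppose that recovery fails. Let $(A,B)$ be the first cross merge, with $a\le b$, $A\subseteq\mathscr C_k$ and cost $\lambda$. By (P1), the two centroids are at least $\eta R$ apart, so

$$\lambda\ge a\eta^2R^2/2.$$

Some merge within a class is available, so Lemma 2(c) gives $\lambda\le CN$. Hence $a\le n_k/2$ for large $N$.

*Case 1: $\|\bar{\mathbf g}_A\|\le\eta R/4$.* The other clusters of class $k$ contain at least $n_k/2$ points. By (P2) and convexity, one of them, say $D$, has $\|\bar{\mathbf g}_D\|^2\le4F=o(R^2)$. Then $W(A,D)\le a(\eta R/4+o(R))^2<\lambda$, a contradiction.

*Case 2: $\|\bar{\mathbf g}_A\|>\eta R/4$.* Let $\boldsymbol\theta$ be obtained by moving $\bar{\mathbf g}_A$ a distance $\eta R/4$ toward the origin. By (P1), $\|\boldsymbol\theta\|+\eta R/5\le\sqrt{2\log(N/a)}$. Therefore $Ne^{-\|\boldsymbol\theta\|^2/2}\ge aN^{\eta^2/25}$. By (P3), at least $caN^{\eta^2/25}$ noise vectors of class $k$ lie within $o(R)$ of $\boldsymbol\theta$.

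Consider the run on class $k$ alone, and let $\lambda':=\min\{\lambda,17aR^2\}$. All noise vectors have norm at most $2R$, so the merges inside $A$ cost at most $16aR^2$. Hence $A\in\mathcal P(\lambda')$.

Apply Lemma 7 with $\rho=2R$ and $r=R/L^2$. Since $F\log L=o(L)$, all but $aN^{o(1)}$ points are within $o(R)$ of their centroid in $\mathcal P(\lambda')$. So some point near $\boldsymbol\theta$ is neither an exception nor a member of $A$. Its cluster $D$ satisfies

$$W(A,D)\le a\big(\eta R/4+o(R)\big)^2<a\eta^2R^2/2\le\lambda',$$

which contradicts Lemma 1(b).

**Part (ii).** Let $k,l$ attain $\Delta$. Call a point *ambiguous* if its label is $k$ or $l$ and its log-likelihood ratio between these two components lies in $[-1,1]$. Under component $k$, this log-ratio is $\mathcal N(\Delta^2/2,\Delta^2)$. So each point is ambiguous with probability at least $ce^{-\Delta^2/8}/(1+\Delta)\ge N^{-1+\epsilon/9}$. The number $M$ of ambiguous points therefore tends to infinity in probability.

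Reveal the parameters, the data, the set of ambiguous points and all other labels. The $M$ remaining labels are conditionally independent, and each has bounded odds. A clustering determines the labels up to $K!$ permutations. So any guess of $\mathscr C$ is correct with conditional probability at most $K!(1-c)^M$, which tends to zero in probability. ∎
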